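# ROTATING TARGETS: A SHORT PROOF OF SELF-MODIFICATION THROUGH GRADIENT FLOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that chooses its own training targets can alter how it will respond to later data. The main theorem of *Causal Separation* (Anonymous, 2026) makes this precise for two-layer linear networks. Ordinary gradient flow can realize any rotation of the initial weights, and experience can select a rotation that is asymptotically best for later training. We give a shorter proof of the full result. Once the error is prescribed, the weight equations are linear. For a uniformly rotating error, one cubic matrix identity shows that they produce any chosen plane rotation exactly, in unit time. This calculation, familiar from Thomas precession, replaces the Lie brackets, inverse function theorem, and patching of small loops in the original proof. A separate argument identifies the optimal rotation for every training period, so the original numerical search can also be dropped.

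## 1 INTRODUCTION

A self-improving system must be able to carry out the changes that it judges useful. If it can move its weights only by gradient flow, it has to find training targets that lead to the weights it wants.

Consider a network with two outputs that learns four times faster along one axis than along the other. Its past observations indicate that the next target will lie on a particular diagonal, with unknown sign. The best prediction is still zero, but the network would benefit from turning its fast axis onto that diagonal. It therefore needs a training episode that returns the prediction to zero and leaves the weights rotated.

Moving between weights with equal loss can change subsequent optimization (Zhao et al., 2024). Anonymous (2026), hereafter *the source*, proves that gradient flow can itself make the move in this example. Its Theorem 19 determines all attainable modifications. Its Theorem 20 shows when experience can select the best one, and yields the concluding guarantee in its Equation 8. We take these two statements together as the main theorem.

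The difficult step is exact attainability. The source prescribes a path for the network's *output* and then analyzes the resulting nonlinear motion of the weights near their starting point. We prescribe the *error*. The stacked weights then obey a linear equation, whose generators are known from work on conservation laws (Marcotte et al., 2023; Tao, 2026). These generators are Lorentz boosts, and a uniformly turning boost has a classical closed-form solution (Thomas, 1926; Berestovskii, 2014). We use that solution as a training schedule and verify it from scratch.

**Contributions.**

- **Explicit self-modification (C1).** One elementary lemma gives the complete attainable set, with a formula for the targets and a preparation time of at most $\lfloor n/2\rfloor$ in output dimension $n$ (Section 2).
- **Selection with exact execution (C2).** Both halves of the selection theorem follow. The excess loss can be bounded by the error probability of one majority vote (Section 3.1).
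- **The optimal preparation (C3).** Aligning the fastest direction with the target is optimal for every training period. This addition is not used to prove the main theorem (Section 3.2).

## 2 Self-Modification by a Rotating Target

### 2.1 A prescribed error makes the weight equations linear

The network has weights $W\in\mathbb R^{n\times n}$ and $V\in\mathbb R^{n\times p}$. With whitened inputs, its loss on a target $T$ is $L_T=\frac12\|WV-T\|_F^2$. Gradient flow is

$$\dot W=EV^\top,\qquad \dot V=W^\top E,\qquad E=T-WV. \tag{1}$$

During preparation the system computes its own target, and no gradient passes through that computation. It can thus impose any error $E(s)$ by using the target $WV+E(s)$. Stacking the weights turns Equation 1 into

$$\dot X=\begin{pmatrix}0&E(s)\\E(s)^\top&0\end{pmatrix}X,\qquad X=\begin{pmatrix}W\\V^\top\end{pmatrix}. \tag{2}$$

### 2.2 Two frequencies leave a rotation

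Let the error have rank one and size $c$, and let it turn in an output plane at angular speed $\omega>c$. In a frame that turns with the error, Equation 2 has constant coefficients. Its solutions oscillate at angular frequency $\sqrt{\omega^2-c^2}$. For a desired angle $\varphi$, choose

$$\omega=2\pi+\varphi,\qquad c=\sqrt{\omega^2-4\pi^2}. \tag{3}$$

After one unit of time, the oscillation has completed a period, while the frame has made a full turn plus $\varphi$. The net effect is to rotate $W$ by $\varphi$. We call this training segment a *pulse* (Lemma 1).

Every rotation is a product of plane rotations, so pulses attain all of them. The balancedness invariant (Du et al., 2018) excludes every other endpoint with zero prediction (Theorem 2).

## 3 Learning Which Modification to Execute

### 3.1 Selection reduces to estimating one sign

In the source's environment, a hidden sign $\theta$ determines which diagonal will contain the future target. A calibration return alone is independent of $\theta$. Paired with the probe that produced it, the return gives a noisy copy of $\theta$.

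A system that forgets its probes obtains an expected initial loss decrease of 5, whereas the best rotation obtains 8. A system that keeps them can estimate $\theta$ by majority vote and execute the corresponding optimal rotation with one pulse. Theorem 3 turns these observations into the two fixed-period guarantees.

### 3.2 The best rotation does not depend on the training period

The source finds a good rotation by simulating training over increasingly fine grids. Appendix C shows that rotation by $\theta\pi/4$ is always optimal. With the majority vote $\widehat\theta$, the entire preparation is therefore to train for one unit of time on

$$T(s)=WV+\frac{\sqrt{17}\,\pi}{4}\begin{pmatrix}\cos(9\pi s/4)\\ \widehat\theta\,\sin(9\pi s/4)\end{pmatrix}. \tag{4}$$

## 4 Discussion and Conclusion

Prescribing the error reduces exact self-modification to a linear equation with constant coefficients. The error schedule is the same for all initial weights, and it treats large and small angles alike. It uses only the control that the source already permits. As in the source, the conclusions concern continuous gradient flow in a two-layer linear network.

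## AI USE STATEMENT

An AI system developed and wrote this paper. The proofs have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

Appendices A and B contain the complete proof of the main theorem. They assume no result from the source, and no claim rests on a numerical experiment.

## A Attainable Responses: Full Statement and Proof

### A.1 Preparations

Fix a positive definite diagonal matrix $D$. A *preparation* is a trajectory of Equation 1 of finite duration, driven by internally chosen targets, that starts at $(D,0)$ and ends with $WV=0$. The *successor* starts at that endpoint and follows Equation 1 with a fixed target, revealed after preparation.

For orthonormal $a,b\in\mathbb R^n$, put $J=ba^\top-ab^\top$. Then $Ja=b$ and $Jb=-a$, so $e^{\varphi J}$ is the rotation through $\varphi$ in their plane.

### A.2 One pulse

**Lemma 1 (Exact plane rotation).** *Let $\varphi\in[0,\pi]$, take $\omega,c$ from Equation 3, and fix a unit vector $h\in\mathbb R^p$. The feedback target*

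$$T(s)=WV+c\,e^{s\omega J}ah^\top,\qquad 0\le s\le1,$$

*carries any state $(W_0,V_0)$ to $(e^{\varphi J}W_0,V_0)$.*

*Proof.* Regard $a,b,h$ as orthonormal vectors in $\mathbb R^n\oplus\mathbb R^p$, and extend $J$ by zero on $\mathbb R^p$. With $B=c(ah^\top+ha^\top)$, Equation 2 reads $\dot X=e^{s\omega J}Be^{-s\omega J}X$. Differentiation verifies that its solution is

$$X(s)=e^{s\omega J}e^{sM}X(0),\qquad M=B-\omega J. \tag{5}$$

The matrix $M$ vanishes on the orthogonal complement of $a,b,h$, and

$$Ma=ch-\omega b,\qquad Mb=\omega a,\qquad Mh=ca.$$

Thus $M^2a=(c^2-\omega^2)a=-4\pi^2a$. Since $a$ and $Ma$ span the range of $M$,

$$M^3=-4\pi^2M.$$

The polynomial $x^3+4\pi^2x$ has the distinct roots $0,\pm2\pi i$. Hence $M$ is diagonalizable over $\mathbb C$ and $e^M=I$. Equation 5 gives $X(1)=e^{\omega J}X(0)=e^{\varphi J}X(0)$. □

### A.3 All endpoints and their value

**Theorem 2 (Attainable responses; Theorem 19 of the source).** *Let $n,p\ge1$.*

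1. *The set of preparation endpoints is $\{(QD,0):Q\in SO(n)\}$. Each is reached by at most $\lfloor n/2\rfloor$ continuous feedback segments of unit duration, with $\|E\|_F\le\sqrt5\,\pi$.*
2. *At $(QD,0)$, an error $E$ moves the output $WV$ with velocity $QD^2Q^\top E$.*
3. *Let the future target satisfy $\mathbb E\|T\|_F^2<\infty$. Over preparations chosen using information $\mathcal I$, the largest expected initial rate of loss decrease is*

$$\mathbb E\max_{Q\in SO(n)}\operatorname{tr}\big(\mathbb E[TT^\top\mid\mathcal I]\,QD^2Q^\top\big).$$

*Proof.* (1) Under Equation 1, both $W^\top W$ and $VV^\top$ have derivative $VE^\top W+W^\top EV^\top$. For any targets, therefore,

$$W^\top W=D^2+VV^\top. \tag{6}$$

So $W$ is never singular, and its determinant stays positive. An endpoint with $WV=0$ has $V=0$, and Equation 6 then gives $WD^{-1}\in SO(n)$.

Conversely, the real normal form of an orthogonal matrix writes each $Q\in SO(n)$ as a product of $\lfloor n/2\rfloor$ plane rotations with angles in $[0,\pi]$. Apply Lemma 1 to the factors in turn. Each pulse has $\|E\|_F=c\le\sqrt5\,\pi$.

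(2) At $V=0$, the output velocity is $W\dot V=WW^\top E=QD^2Q^\top E$.

(3) The successor's initial error is $T$, so $-\dot L_T(0)=\operatorname{tr}(TT^\top QD^2Q^\top)$. Put $H=\mathbb E[TT^\top\mid\mathcal I]$. For an $\mathcal I$-measurable choice of $Q$, the expected decrease is $\mathbb E\operatorname{tr}(HQD^2Q^\top)$, which is largest when $Q$ maximizes the trace pointwise.

This choice can be made measurably. A continuous function on $\mathbb R^k\times\mathcal C$, with $\mathcal C$ nonempty, compact, and metric, has a maximizer over $\mathcal C$ that is Borel in the first variable (Aliprantis & Border, 2006, Theorem 18.19). Take the first variable to be $H$, and $\mathcal C$ to be the set of lists of $\lfloor n/2\rfloor$ pulse parameters $(a,b,\varphi)$. □

**Remark (Feedback from the state alone).** The target in Lemma 1 reads the elapsed time, but the weights already record it. Start a pulse with $\varphi>0$ at $(W_0,0)$, with $W_0$ invertible, and put $x=W_0^{-\top}Vh$. Equation 5 gives $x^\top u=h^\top e^{sM}u$ for $u\in\mathbb R^n$. The cubic identity gives $e^{sM}=I+\frac{\sin2\pi s}{2\pi}M+\frac{1-\cos2\pi s}{4\pi^2}M^2$, so

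$$x^\top a=\frac{c}{2\pi}\sin2\pi s,\qquad x^\top b=\frac{c\omega}{4\pi^2}(1-\cos2\pi s).$$

On each half of the pulse, a branch of the polar angle thus expresses $s$ as a smooth function of $V$ near the path. A pulse is therefore also a pair of smooth, time-independent feedback segments.

## B Successor Selection: Full Statement and Proof

### B.1 The calibration protocol

The protocol is that of the source, including its noisy version. Take $n=2$, $p=1$, and $D=\operatorname{diag}(1,2)$. Let $\theta,\xi,q_i,\zeta_i$ be uniform signs. Let $\beta_i$ be signs with $\mathbb P(\beta_i=-1)=\varepsilon\in[0,\frac12)$. All these variables are independent. The return from probe $q_i$ and the future target are

$$Y_i=\zeta_i\,(1,-\theta q_i\beta_i)^\top,\qquad T=\xi y_\theta,\qquad y_\theta=(1,-\theta)^\top.$$

An *anonymous* preparation depends only on the returns and on independent randomness. A preparation with *retained probes* may use the pairs $(q_i,Y_i)$, $i\le N$.

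Let $\ell^t_\theta(Q)$ be the loss after training from $(QD,0)$ for time $t$, averaged over $\xi$. Its excess over the best attainable loss is

$$\Delta^t_\theta(Q)=\ell^t_\theta(Q)-\min_{Q'\in SO(2)}\ell^t_\theta(Q').$$

### B.2 The lower bound and the consistent rule

**Theorem 3 (Successor selection; Theorem 20 of the source).**

1. *There are $C<\infty$ and $t_0>0$ such that the endpoint $(QD,0)$ of any anonymous preparation, using any number of returns, satisfies*
$$\mathbb E\,\Delta^t_\theta(Q)\ge3t-Ct^2>0\qquad(0<t<t_0).$$

2. *Fix $t>0$. With retained probes, let $\widehat\theta$ be the sign of $-\sum_{i\le N}q_iY_{i1}Y_{i2}$, with ties broken arbitrarily. If the executed rotation $Q_N$ satisfies $\Delta^t_{\widehat\theta}(Q_N)\le\eta_N$, then*
$$0\le\mathbb E\,\Delta^t_\theta(Q_N)\le e^{-N(1-2\varepsilon)^2/2}+\eta_N. \tag{7}$$
*One pulse achieves $\eta_N=0$. Search over increasingly dense grids, with vanishing evaluation and implementation errors, achieves $\eta_N\to0$. In both cases,*
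$$\mathbb E\,\ell^t_\theta(Q_N)\longrightarrow\mathbb E\min_{Q\in SO(2)}\ell^t_\theta(Q).$$

*Proof.* The successor's loss starts at 1 and cannot increase. Hence $0\le\ell^t_\theta\le1$, and $WV$ stays bounded. Equation 6 gives $\|V\|\le\|WV\|$ and $\|W\|_F^2=5+\|V\|^2$, so the weights stay bounded too. The polynomial flow therefore exists for all $t\ge0$, and $\ell^t_\theta(Q)$ is smooth in $(t,Q)$. In particular, its minimum over $SO(2)$ is attained.

(1) Theorem 2 and Taylor's formula on the compact set $[0,1]\times SO(2)$ give a constant $C>0$ with

$$|\ell^t_\theta(Q)-1+t\,g_\theta(Q)|\le\tfrac12Ct^2,\qquad g_\theta(Q)=y_\theta^\top QD^2Q^\top y_\theta.$$

The vectors $y_+,y_-$ are orthogonal with squared length 2. Thus $g_++g_-=2\operatorname{tr}D^2=10$ and $\max_Qg_\theta=8$.

Under either value of $\theta$, the returns are independent and uniform on $\{\pm1\}^2$. An anonymous $Q$ is consequently independent of $\theta$, and $\mathbb E\,g_\theta(Q)=5$. Its expected loss is at least $1-5t-\frac12Ct^2$, while the minimum is at most $1-8t+\frac12Ct^2$. Subtract, and take $t_0=\min(1,3/C)$.

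(2) Since $-q_iY_{i1}Y_{i2}=\theta\beta_i$, Hoeffding's inequality gives

$$\mathbb P(\widehat\theta\ne\theta)\le\mathbb P\Big(\sum_{i\le N}\beta_i\le0\Big)\le e^{-N(1-2\varepsilon)^2/2}.$$

The excess is at most $\eta_N$ when the vote is right and at most 1 otherwise. This proves Equation 7.

To obtain $\eta_N=0$, fix a minimizer for each of the two signs, and use Lemma 1 to execute the one indexed by $\widehat\theta$. For a grid search, uniform continuity makes the excess of the best grid point at most some $\gamma_N\to0$ for both signs. If loss evaluations are accurate to $\nu_N$ and implementation changes the loss by at most $\delta_N$, then $\eta_N=\gamma_N+2\nu_N+\delta_N\to0$ suffices. □

This completes the proof of the main theorem.

## C The Optimal Preparation for Every Training Period

The following result goes beyond the source and makes the minimizers in Theorem 3 explicit.

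**Proposition 4 (Alignment is optimal).** *Let $p=1$, $n\ge1$, $y\ne0$, and $t>0$. Among the starting states $(QD,0)$, the loss after training on $y$ for time $t$ is minimal exactly when $y$ is an eigenvector of $QD^2Q^\top$ for its largest eigenvalue.*

*Proof.* The flow exists for all positive time by the boundedness argument in Theorem 3. Write $f=WV$, $E=y-f$, and $K=WW^\top+\|V\|^2I\succ0$. Equation 1 gives

$$\dot E=-KE,\qquad \dot K=Ef^\top+fE^\top+2(E^\top f)I.$$

The first equation shows that $E$ never vanishes. Set

$$r=\|E\|,\qquad z=\|y\|-r,\qquad k=E^\top KE/r^2.$$

Then $\dot z=kr>0$, and a larger $z$ means a smaller loss. By Cauchy–Schwarz, $E^\top f=E^\top y-r^2\le rz$. Hence

$$\dot k=4E^\top f-\frac{2\|KE-kE\|^2}{r^2}\le4rz. \tag{8}$$

It follows that $\frac{d}{dt}(k^2-4z^2)=2k(\dot k-4rz)\le0$. With $k_0=k(0)$, we obtain $\dot z\le(\|y\|-z)\sqrt{k_0^2+4z^2}$, and so

$$\Phi_{k_0}(z(t))\le t,\qquad\text{where}\quad \Phi_\kappa(z)=\int_0^z\frac{dx}{(\|y\|-x)\sqrt{\kappa^2+4x^2}}. \tag{9}$$

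Let $\lambda$ be the largest eigenvalue of $D^2$, and suppose that $u=y/\|y\|$ is a $\lambda$-eigenvector of $QD^2Q^\top$. There is a unit vector $w$ with $(QD)^\top u=\sqrt\lambda\,w$ and $QDw=\sqrt\lambda\,u$. Substitution in Equation 1 shows that the affine plane

$$W=QD+(\alpha-\sqrt\lambda)uw^\top,\qquad V=\mu w,\qquad \alpha,\mu\in\mathbb R,$$

is invariant. On it, $f=\alpha\mu u$ and $Ku=(\alpha^2+\mu^2)u$. The error is therefore a multiple of $u$, and it remains a positive multiple because it never vanishes. Equations 8 and 9 are then equalities, and the aligned solution $z_*$ satisfies $\Phi_\lambda(z_*(t))=t$.

Every other $Q$ has $k_0=u^\top QD^2Q^\top u<\lambda$. Consequently,

$$\Phi_\lambda(z(t))<\Phi_{k_0}(z(t))\le t=\Phi_\lambda(z_*(t)).$$

Thus $z(t)<z_*(t)$, and its loss is strictly larger. □

**Corollary 5 (Selection without search).** *In the protocol of Appendix B.1, the target in Equation 4 achieves Equation 7 with $\eta_N=0$ for all $t>0$ simultaneously. For each $t>0$, the expected excess of anonymous preparations has a positive lower bound independent of the number of returns.*

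*Proof.* Equation 4 is the pulse with $a=(1,0)^\top$, $b=(0,\widehat\theta)^\top$, and $\varphi=\pi/4$. It sends the fast axis $(0,1)^\top$ to $(-\widehat\theta,1)^\top/\sqrt2$, which is parallel to $y_{\widehat\theta}$. Proposition 4 makes this optimal for $\widehat\theta$ under both values of $\xi$.

By the same proposition, no rotation is optimal for both values of $\theta$. The continuous function $\frac12(\Delta^t_++\Delta^t_-)$ therefore has a positive minimum on $SO(2)$. An anonymous choice is independent of $\theta$, so its expected excess is at least this minimum. □

## D Scope and Relation to Earlier Work

### D.1 What has been simplified

The only earlier proof of the main theorem that we know is Appendix E of the source. To establish attainability, it:

1. inverts the state-dependent response matrix to lift output paths;
2. computes Lie brackets of the lifted vector fields;
3. expands the rotation produced by a small output rectangle;
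4. applies the inverse function theorem to obtain all small angles;
5. transports that construction by equivariance; and
6. subdivides Givens rotations into small steps with uniform bounds.

Lemma 1 and the normal form of a rotation replace these six steps. They also give explicit targets, durations, and error sizes.

The remaining steps were already short. The invariant argument, the conditioning argument, the Taylor comparison, and the majority vote with its error accounting follow the source. They are proved above so that the argument is complete. The source's results on partition refinement and response completion are independent of this theorem and are not treated here.

### D.2 Origins of the pulse

Marcotte et al. (2023) compute the Lie algebra generated by the gradient fields of matrix factorization. Tao (2026, Lemma 3.2) and Zhang & Peyré (2026, Proposition D.1) describe it as an indefinite orthogonal algebra, and Tao writes the flow in the form of Equation 2. Attainability could also be derived from this description and the Chow–Rashevskii theorem. That route leaves the construction of paths to a general controllability theorem and supplies no targets.

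The calculation in Lemma 1 is classical in other settings. It describes Thomas precession in uniform circular motion (Thomas, 1926; Rhodes & Semon, 2004). Up to conventions, Equation 5 is the formula for sub-Riemannian geodesics on $SO_0(2,1)$ in Berestovskii (2014, Theorem 3), who also determines when these curves end in a rotation. Steering with sinusoidal inputs is a standard control technique (Murray & Sastry, 1993). Our contribution is to recognize that this calculation solves the preparation problem exactly, for every $D$, $n$, and $p$.

### D.3 Origins of the comparison argument

Aligned linear networks reduce to scalar dynamics (Saxe et al., 2014), and the conservation of $k^2-4z^2$ in that case is the known relation between rate, imbalance, and product (Min et al., 2021). Differentiating a Rayleigh quotient along a dissipative flow is also standard. Min et al. (2021) and Al Mamun et al. (2026) use imbalance to bound how slowly a network can learn. Proposition 4 bounds how quickly it can learn from a zero prediction. Zhao et al. (2024) study the related question of when one symmetry transformation remains optimal along a trajectory. Proposition 4 is proved only for vector targets, the case used in the selection theorem.
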